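# Norm Convergence of Unregularized Online Kernel Learning With General Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which convex losses unregularized online gradient descent in an infinite-dimensional Hilbert space converges in norm. No strong convexity or source condition is assumed. The answer is expressed through one sequence ω_n, which measures the local asymmetry of the loss. For dependent data we introduce a *sample path relative excitation* condition, and prove that the algorithm converges almost surely for all streams satisfying it if and only if ω_n eventually vanishes. For i.i.d. data, the weaker condition Σ n⁻³ log(1/ω_n) = ∞ gives convergence to the risk minimizer of least norm, and this series test cannot be improved. For piecewise regular losses we obtain a necessary and sufficient condition for i.i.d. data as well. In particular, whenever the risk has a minimizer, the logistic, pseudo-Huber and expectile losses give norm convergence. The Huber, hinge, squared hinge and pinball losses can give divergence with probability arbitrarily close to one.

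## I. Introduction

Online gradient descent in a reproducing kernel Hilbert space (RKHS) is a basic method for learning from a data stream. Its output can be judged by the risk or by the RKHS distance to a minimizer. The second criterion is the relevant one when the minimizer itself is to be recovered, as in inverse problems and functional regression. It does not follow from the first, because the covariance operator is compact.

For the least squares loss, Ying and Pontil [1] and Guo and Shi [2] established convergence in the RKHS norm without regularization, using the linearity of the recursion. Guo, Christmann and Shi [3] treated robust losses whose scale parameter grows with the horizon, so that the loss approaches least squares. For a fixed general convex loss, Ying and Zhou [4] proved convergence of the expected risk. Lei, Shi and Guo [5] proved almost sure convergence of the risk, and noted that the available almost sure results for the RKHS distance need some form of strong convexity. In general Hilbert spaces, convexity gives weak convergence [6], and norm convergence is obtained by adding strong convexity [6] or a vanishing Tikhonov term [7], [8].

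There is a real obstacle. Baillon [9] found a convex function whose gradient flow converges weakly but not strongly. On the other hand, Bruck [10] and Okochi [11] proved strong convergence of the flow for even and nearly even functions. In learning, however, one chooses the loss and has no control over the distribution. This leads to the following question, which to our knowledge has remained open even for the logistic and Huber losses:

*For which losses does the unregularized algorithm converge in norm, for every bounded kernel and every distribution whose risk has a minimizer?*

Our starting point is the work of Zhang, Li and Fu [12] on decentralized linear regression in finite dimensions. They derived a supermartingale inequality over blocks of time, whose drift contains the least eigenvalue of a conditional information matrix. They required only that these eigenvalues have a divergent sum along almost every sample path. This suits nonlinear losses, since the curvature met by the algorithm depends on the range of its own iterates and need not have a deterministic lower bound. In infinite dimensions, though, the least eigenvalue is zero, as pointed out in [13], which treats least squares. We keep the pathwise divergent series and change its terms: new information is measured against the information *already accumulated*.

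We obtain three results.

1. For dependent data, Theorem 1 characterizes the losses for which this excitation condition guarantees norm convergence.
2. For i.i.d. data, Theorem 2 gives a sharp series test on the asymmetry of the loss.
3. For i.i.d. data and piecewise regular losses, which include the usual ones, Theorem 3 answers the question completely.

Several other ideas are borrowed. Reflecting an iterate through the minimizer comes from [10], [11]. Proving the Cauchy property by comparison with a well-chosen late iterate goes back to Jones [14], and Temlyakov [15] combined it with a divergent series. Using an earlier iterate as a comparator is standard in last-iterate analysis [16]. Our counterexamples follow a chain of quarter circles, as in Hundal's example [17], and we control them by a functional of Brezis–Ekeland type [18].

Section II states the model, Section III the results, and Section IV applies them to specific losses. Section V lists what remains open. All proofs are in the appendices.

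**Notation.** $\log$: the logarithm to base 2; $x_+=\max\{x,0\}$; $x_-=(-x)_+$; $\log^+x=(\log x)_+$, with $\log^+(1/0)=\infty$; $\partial$: the convex subdifferential; $|\nu|$: the mass of a measure; $A\asymp B$: the ratio is bounded above and below by positive constants; $C$: a constant that may change from line to line.

## II. Online Learning With a Convex Loss

Let $H$ be a real, separable, infinite-dimensional Hilbert space and $Y$ a standard Borel space. At instant $k$ the learner receives $\xi_k=(\phi_k,y_k)\in H\times Y$. In kernel learning, $\phi_k=K(x_k,\cdot)$. Given a loss $\ell:Y\times\mathbb R\to[0,\infty)$ and a measurable selection $g(y,t)\in\partial\ell(y,t)$ of its subdifferential in $t$, the algorithm is

$$f_0=0,\qquad f_{k+1}=f_k-a_k\,g(y_k,\langle f_k,\phi_k\rangle)\,\phi_k. \tag{1}$$

Let $\mathscr F_k=\sigma(\xi_0,\dots,\xi_k)$, with $\mathscr F_{-1}$ trivial, and let $\mu_k$ be the conditional law of $\xi_k$ given $\mathscr F_{k-1}$. For a point $f^*\in H$ and a finite measure $\nu$ with bounded features, the excess risk is

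$$F_\nu(x)=\int\big[\ell(y,\langle f^*+x,\phi\rangle)-\ell(y,\langle f^*,\phi\rangle)\big]\,d\nu(\phi,y).$$

Write $F_k=F_{\mu_k}$. Assumptions (A1) and (A2) below are in force throughout.

**(A1)** The loss is measurable and convex in $t$, and $|g(y,t)|\le L(1+|t|)$ for a constant $L$. For some $\bar y\in Y$, the point $0$ does not minimize $\ell(\bar y,\cdot)$.

**(A2)** The gains $a_k>0$ are deterministic, $\sum a_k=\infty$ and $\sum a_k^2<\infty$. We put $\tau_k=\sum_{i<k}a_i$.

**(A3)** There are a constant $\kappa$ and a deterministic $f^*\in H$ such that, almost surely, $\|\phi_k\|\le\kappa$ and $F_k\ge0$ on $H$ for all $k$.

**Remark 1.** The last part of (A1) excludes only the case in which $f_0$ minimizes every risk. For i.i.d. data, (A3) says that the kernel is bounded and the risk attains its infimum, as in [4], [5]. The model may be misspecified. A counterexample in $H$ is also one for the kernel $\langle\phi,\phi'\rangle$ on the support of the features, whose RKHS is isometric to their closed span.

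**Table I.** Related results without regularization.

| Work | Loss | Data | Conclusion |
|---|---|---|---|
| [1], [2] | least squares | i.i.d. | norm convergence |
| [13] | least squares | dependent | norm convergence |
| [3] | robust, with growing scale | i.i.d. | norm convergence |
| [4], [5] | convex, Hölder derivative | i.i.d. | risk convergence |
| This paper | convex | i.i.d. or dependent | criteria for norm convergence, and counterexamples |

## III. Main Results

We first define the asymmetry of a loss and state the supermartingale inequality. Theorem 1 then treats dependent data, and Theorems 2 and 3 treat i.i.d. data. The theorems are proved in Appendix A and the lemmas of this section in Appendix B.

For $\gamma\in\partial\ell(y,t)$, let

$$D_{y,t,\gamma}(s)=\ell(y,t+s)-\ell(y,t)-\gamma s .$$

This function is convex, nonnegative and zero at $s=0$.

**Definition 1.** The *asymmetry modulus* of the loss is

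$$\omega_n(r)=\sup\big\{D_{y,t,\gamma}(s/n)-2^nD_{y,t,\gamma}(-s):\ y\in Y,\ |t|,|s|\le r,\ \gamma\in\partial\ell(y,t)\big\}.$$

The loss is *quasi-symmetric* if for every $r>0$ there is an integer $n\ge1$ with $\omega_n(r)=0$.

The modulus is finite, nonnegative and nonincreasing in $n$. A quasi-symmetric loss is differentiable. Indeed, at a kink, with $\gamma$ the left derivative, $D(s)\asymp s$ while $D(-s)=o(s)$ as $s\downarrow0$.

Denote

$$e_k=f_k-f^*,\quad V_k=\|e_k\|^2,\quad \bar g_k=\int g(y,\langle f_k,\phi\rangle)\phi\,d\mu_k,\quad \Psi_k=\langle\bar g_k,e_k\rangle .$$

Since $\bar g_k\in\partial F_k(e_k)$ and $F_k(0)=0$, we have $\Psi_k\ge F_k(e_k)\ge0$ under (A3).

Fix a block length $h\ge1$, and let $\mu_{i|k}$ be the conditional law of $\xi_i$ given $\mathscr F_{kh-1}$. The information expected from block $k$, and the information accumulated before it, are

$$B_k(x)=\sum_{i=kh}^{(k+1)h-1}a_iF_{\mu_{i|k}}(x),\qquad G_k(x)=\sum_{i<kh}a_iF_i(x).$$

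**Lemma 1.** If (A3) holds, then

$$\mathbb E[V_{k+1}\mid\mathscr F_{k-1}]\le(1+Ca_k^2)V_k-2a_k\Psi_k+Ca_k^2. \tag{2}$$

Moreover, $\sup_k\mathbb EV_k^2<\infty$ and $\sum a_k\mathbb E\Psi_k<\infty$. Almost surely, $V_k$ converges, $M_n=\sum_{k<n}(e_{k+1}-e_k+a_k\bar g_k)$ converges in norm, $B_k\ge0$ for all $k$, and $\sum_kB_k(e_{kh})<\infty$.

**Definition 2.** Let $\Lambda_k^h(r)$ be the largest $\lambda\in[0,1]$ such that

$$B_k(x)\ge\lambda\min\{G_k(x),\|x\|^2\}\quad\text{whenever }\|x\|\le r .$$

The stream satisfies the *sample path relative excitation* condition if, for some $h$, almost surely $\sum_k\Lambda_k^h(r)=\infty$ for every $r>0$.

**Remark 2.** For $\ell=(t-y)^2/2$ in finite dimensions, $2B_k$ is the quadratic form of the conditional information matrix. Hence the single-node condition of [12] implies ours. For i.i.d. data in any dimension, $\Lambda_k^1(r)\ge a_k/\tau_{k+1}$, and the condition holds by the Abel–Dini theorem.

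**Theorem 1.** The following statements are equivalent.

(i) The loss is quasi-symmetric.

(ii) For every stream satisfying (A3) and the sample path relative excitation condition, $f_k$ converges in norm almost surely.

Under (i), the convergence also holds in mean square, and the limit satisfies $F_k(f_\infty-f^*)=0$ for all $k$. If (i) fails, then for every $\delta>0$ there is such a stream, with independent data, for which $f_k$ has no norm limit with probability at least $1-\delta$.

**Proof sketch.** By Lemma 1 and the divergence of $\sum\Lambda_k^h$, either $V_k\to0$, or some late iterates have almost zero excess risk on the *entire past*. Quasi-symmetry transfers this property to their scaled reflections through $f^*$, which forces the Cauchy property. Conversely, an asymmetric loss has places where it acts as a one-sided wall. A sequence of such walls pushes the error from each basis vector to the next, with almost no loss of norm. Walls already passed can be presented again with almost no effect, so the excitation condition can still be met.

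The next sufficient condition does not involve the loss.

**Corollary 1.** Let the loss be quasi-symmetric and let (A3) hold. Suppose that, for almost every sample path, there are a finite measure $\mu$, a number $K\ge1$ and numbers $c_k\ge0$ with $\sum c_k=\infty$ such that, on $\{\phi\ne0\}$,

$$\sum_{i=kh}^{(k+1)h-1}a_i\mu_{i|k}\ge c_k\mu,\qquad \sum_{i=kh}^{(k+1)h-1}a_i\mu_i\le Kc_k\mu\qquad(k\ge0).$$

Then $f_k$ converges in norm almost surely and in mean square.

For i.i.d. data, some unbounded asymmetry can be tolerated. The reason is the following scalar inequality, which is valid for every loss.

**Lemma 2.** Let $D=D_{y,t,\gamma}$ and $q\in\partial D(s)$. Let $n_1,n_2,\ldots\ge2$ be integers, and let $v_1,v_2,\ldots$ be real numbers with $|t|+|s|+|v_j|\le r$. Then

$$\sum_{j\ge1}\frac1{n_j}\Big[-qv_j-8^{\,n_1+\dots+n_j}\big(2D(v_j)+\omega_{n_j}(r)\big)\Big]_+\le4qs. \tag{3}$$

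We shall choose the $n_j$ separately on each sample path. The divergent series $\sum1/n_j$ then takes the place of $\sum\Lambda_k^h$.

**Theorem 2.** (I) Suppose that

$$\sum_{n\ge1}\frac1{n^3}\log^+\frac1{\omega_n(r)}=\infty\quad\text{for every }r>0. \tag{4}$$

Then, for every i.i.d. stream satisfying (A3), $f_k$ converges in norm, almost surely and in mean square, to the risk minimizer of least norm.

(II) Let $\varepsilon_n>0$ be nonincreasing with $\sum n^{-3}\log^+(1/\varepsilon_n)<\infty$. There is a strictly convex loss with Lipschitz derivative, satisfying (A1) and $\omega_n(r)\le r^2\varepsilon_n$ for all $n$ and $r$, with the following property. For every $\delta>0$, there is an i.i.d. stream satisfying (A3) for which $f_k$ has no norm limit with probability at least $1-\delta$.

**Remark 3.** Thus $\omega_n(r)=O(2^{-n^2})$ for every $r$ guarantees convergence, while $\omega_n(r)=O(2^{-n^{\theta}})$ with $\theta<2$ does not.

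**Definition 3.** A convex function $\rho:\mathbb R\to[0,\infty)$ is *piecewise regular* if there is a finite set $Z$ such that, on each component of $\mathbb R\setminus Z$, $\rho$ is $C^2$ and one of the following holds:

- $\rho''>0$, and near each endpoint $t_0\in Z$ of the component, $\rho''(t)\asymp|t-t_0|^{\alpha-2}$ for some $\alpha>1$. We call $\alpha$ the *order* on that side of $t_0$.
- $\rho''\equiv0$. The order at the endpoints is then $\infty$.

**Theorem 3.** Let $\rho$ be piecewise regular. Let $\ell(y,t)=\rho(t-y)$ with $Y\subset\mathbb R$ bounded, or $\ell(y,t)=\rho(yt)$ with $Y=\{-1,1\}$. The following statements are equivalent.

(i) For every i.i.d. stream satisfying (A3), $f_k$ converges in norm almost surely.

(ii) $\rho$ is differentiable, and at each point of $Z$ the two orders are finite and equal.

(iii) The loss is quasi-symmetric.

If they hold, the limit is the risk minimizer of least norm. If they fail, then for every $\delta>0$ there is an i.i.d. stream satisfying (A3), with features in a countable compact set, for which $f_k$ has no norm limit with probability at least $1-\delta$.

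## IV. Examples

The failure of norm convergence is an infinite-dimensional effect, so our examples are analytic.

**Example 1.** Table II applies Theorem 3. Since the counterexamples have compact feature sets, they use continuous kernels on compact metric spaces.

**Table II.** Norm convergence for all i.i.d. streams satisfying (A3).

| Loss | $\rho(t)$ | Points of $Z$ | Always converges? |
|---|---|---|---|
| logistic | $\ln(1+e^{-t})$ | none | yes |
| pseudo-Huber | $\sqrt{1+t^2}-1$ | none | yes |
| expectile | $\theta t_+^2+(1-\theta)t_-^2$, $0<\theta<1$ | orders $2,2$ | yes |
| power | $\lvert t\rvert^p$, $1<p\le2$ | orders $p,p$ | yes |
| Huber | $\frac12t^2-\frac12(\lvert t\rvert-1)_+^2$ | orders $2,\infty$ | no |
| squared hinge | $(1-t)_+^2$ | orders $2,\infty$ | no |
| hinge | $(1-t)_+$ | kink | no |
| pinball | $\theta t_++(1-\theta)t_-$, $0<\theta<1$ | kink | no |

**Example 2.** Consider the logistic loss, with labels drawn from the logistic model with parameter $f^*$, given the input and the past. At instant $k$ an input arrives with an $\mathscr F_{k-1}$-measurable probability $p_k$, and otherwise $\phi_k=0$. The density of an arriving input, with respect to a fixed law of bounded support, lies in $[1/K,K]$ and may depend arbitrarily on the past. Corollary 1 applies with $h=1$, $c_k=a_kp_k/K$ and constant $K^2$. Hence $f_k$ converges in norm provided that $\sum a_kp_k=\infty$ almost surely. The input laws need not converge or vary slowly, and $p_k$ needs no deterministic lower bound.

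## V. Conclusions

Norm convergence of unregularized online kernel learning is governed by the local symmetry of the loss. Smoothness and strict convexity together do not suffice. We obtained exact characterizations for relatively excited streams with any loss satisfying (A1), and for i.i.d. streams with piecewise regular losses.

Three questions remain. (i) The test (4) is optimal as a bound on $\omega_n$, but we have not shown that it is necessary for each individual loss outside the piecewise regular class. (ii) Our counterexamples use specially constructed kernels, and we do not know whether they exist for a prescribed kernel such as the Gaussian one. (iii) Unbounded features are not covered.

## Appendix A: Proofs of Theorems 1–3 and Corollary 1

The auxiliary Lemmas C.1–C.5, and the walls and path used for the counterexamples, are in Appendix C. In the convergence proofs, once a sample path is fixed, we set

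$$r=1+(1+\kappa)\big(\|f^*\|+2\sup_k\|e_k\|\big),$$

which is finite by Lemma 1. Mean square convergence follows from almost sure convergence because $\sup_k\mathbb EV_k^2<\infty$.

**Proof of Theorem 1.** *Sufficiency.* Fix a path on which (A3), the conclusions of Lemma 1 and the excitation condition hold. Then

$$\sum_k\Lambda_k^h(r)\min\{G_k(e_{kh}),V_{kh}\}<\infty .$$

Since $\sum\Lambda_k^h(r)=\infty$ and $V_k$ converges, either $V_k\to0$ and we are done, or $G_k(e_{kh})\to0$ along a subsequence.

In the second case, choose $n$ with $\omega_n(r)=0$, and let $x=e_{kh}$. Lemma C.2 gives $F_i(-x/n)\le2^nF_i(x)$. The subgradient inequality gives $F_i(-x/n)\ge\langle\bar g_i,-x/n-e_i\rangle$. Therefore

$$-\langle\bar g_i,x\rangle\le n\Psi_i+n2^nF_i(x).$$

Multiplying by $a_i$ and summing over $m\le i<kh$, we obtain

$$\langle e_{kh}-e_m,e_{kh}\rangle\le r\|M_{kh}-M_m\|+n\sum_{i\ge m}a_i\Psi_i+n2^nG_k(e_{kh}).$$

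Let $k\to\infty$ along the subsequence, and then let $m\to\infty$. By Lemma C.1, $e_k$ converges. For fixed $i$ and large $k$ we have $a_iF_i(e_{kh})\le G_k(e_{kh})$, so $F_i$ vanishes at the limit.

*Necessity.* Suppose that $\omega_n(r)>0$ for some $r$ and all $n$. From $\omega_{4n}(r)>0$ we get $D$ and $\sigma$ with

$$D(\sigma/n)\ge D(\sigma/(4n))>16^nD(-\sigma).$$

So $n$-walls exist for every $n$. Take the path of Appendix C with $n_j=2^{j+j_0}$, and let $A_j$ be the mass bound of Lemma C.3 at level $j$. We define $z(\tau)$ and $\nu_\tau$ by alternating two kinds of phase.

*Moving.* Cross segment $i$ of level $j$ at constant speed in time $A_jd_i/n_j$, with $\nu_\tau=\nu_i/A_j$. Then $|\nu_\tau|\le1$, and $-\dot z=n_jw_i/A_j$ has norm at most one. By (C.1), condition (C.3) holds with $c=2/A_j$. By (C.4), the segment contributes at most $4d_i/n_j+2/n_j^2\le10/n_j^2$ to the cost $J$ of Lemma C.4.

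*Resting.* If level $j$ ends at time $T$, stay at $u_{j+1}$ during $[T,2T]$, with $c=0$ and $\nu_\tau=\bar\nu:=T^{-1}\int_0^T\nu_{\tau'}\,d\tau'$. The measures of levels below $j$ have zero excess risk at $u_{j+1}$, by (C.2). By (C.6), this phase therefore contributes at most $n_j\cdot(2/n_j^2)\cdot2=4/n_j$.

Hence $J\le14\sum1/n_j$. For large $j_0$ and small $\eta$, Lemma C.4 gives an independent stream satisfying (A3) for which $f_k$ converges with probability at most $\delta$.

It remains to check the excitation condition, with $h=1$. If $[\epsilon\tau_k,\epsilon\tau_{k+1}]$ lies in a resting interval $[T,2T]$, then $G_k=\epsilon\tau_kF_{\bar\nu}$ and $B_k=\epsilon a_kF_{\bar\nu}$. Thus $\Lambda_k^1\ge\epsilon a_k/(2T)$ for every radius. The sum of these bounds over one resting interval tends to $1/2$ as $T\to\infty$. Consequently $\sum\Lambda_k^1=\infty$. ∎

**Proof of Corollary 1.** The loss is differentiable, so the functions $D_\xi$ of Lemma C.2 do not depend on the measure. Put $R(x)=\int D_\xi(\langle x,\phi\rangle)\,d\mu$. The hypotheses give $B_k\ge c_kR$ and $G_k\le K(c_0+\dots+c_k)R$. Hence, for large $k$,

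$$\Lambda_k^h(r)\ge\frac{c_k}{K(c_0+\dots+c_k)} .$$

This series diverges by the Abel–Dini theorem, and Theorem 1 applies. ∎

**Proof of Theorem 2 (I).** Write $\mu$ for the common law and $F=F_\mu$.

*Step 1: a dyadic subsequence.* Let $I_p=\{k:2^p\le\tau_k<2^{p+1}\}$. There is $p_0$ such that $\sum_{I_p}a_k\ge2^{p-1}$ for $p\ge p_0$. Let $k_p$ minimize $\mathbb EF(e_k)$ over $I_p$, and put $x_p=e_{k_p}$. Lemma 1 gives $\sum_p2^p\,\mathbb EF(x_p)<\infty$.

For $k\ge k_p$, the inequality $\langle\bar g_k,x_p-e_k\rangle\le F(x_p)$ yields

$$\mathbb E\|e_{k+1}-x_p\|^2\le\mathbb E\|e_k-x_p\|^2+2a_k\mathbb EF(x_p)+Ca_k^2 .$$

Sum over $k_p\le k<k_{p+1}$, where the gains add up to at most $2^{p+2}$, and then sum over $p$. It follows that

$$\sum_{p\ge p_0}\big(2^pF(x_p)+\|x_{p+1}-x_p\|^2\big)<\infty\quad\text{a.s.} \tag{A.1}$$

Fix a path on which (A.1) and the conclusions of Lemma 1 hold.

*Step 2: a divergent series for this path.* We claim that there are integers $n_j\ge2$ such that, with $S_j=n_1+\dots+n_j$ and $S_0=0$,

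$$\sum_j1/n_j=\infty,\qquad16^{S_j}\omega_{n_j}(r)\to0. \tag{A.2}$$

If some $\omega_n(r)$ vanishes, take $n_j$ constant. Otherwise put $\lambda_m=\log^+(1/\omega_{2^m}(r))$, which is nondecreasing. By (4) and condensation, $\sum4^{-m}\lambda_m=\infty$. Equivalently, $\sum4^{-m}(\lambda_m-\lambda_{m-1})=\infty$.

List the numbers $2^m$, $m\ge1$, in increasing order, repeating each $\lfloor2^{-m}(\lambda_m-\lambda_{m-1})/5\rfloor$ times. The sum of the reciprocals diverges, since rounding loses at most $\sum2^{-m}$. If $n_j=2^m$, then $5S_j\le\lambda_m$, so $\omega_{n_j}(r)\le32^{-S_j}$. This proves (A.2).

Set

$$N_j=k_{p_0+4S_j},\qquad\hat e_j=e_{N_j},\qquad\zeta_j=2F(\hat e_j)+\omega_{n_j}(r).$$

By (A.1), (A.2) and the Cauchy–Schwarz inequality,

$$16^{S_j}\zeta_j\to0,\qquad\sum_j\frac{\|\hat e_j-\hat e_{j-1}\|^2}{n_j}<\infty. \tag{A.3}$$

*Step 3: the distant past.* Let $l(k)$ be the least $l\ge0$ with $k<N_l$. Take $\gamma^*$ and $D_\xi$ from Lemma C.2. For each $k$ and $\xi=(\phi,y)$, apply Lemma 2 to $D_\xi$ and the sequence $(n_j)_{j>l(k)}$, with

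$$s=\langle e_k,\phi\rangle,\qquad q=g(y,\langle f_k,\phi\rangle)-\gamma^*(\xi),\qquad v_j=\langle\hat e_j,\phi\rangle .$$

The $\mu$-integrals of $qs$, $qv_j$ and $D_\xi(v_j)$ are $\Psi_k$, $\langle\bar g_k,\hat e_j\rangle$ and $F(\hat e_j)$. Integrating (3) and using Jensen's inequality, we get

$$\sum_{j>l(k)}\frac{\beta_{kj}}{n_j}\le4\Psi_k,\qquad\text{where }\beta_{kj}=\big[-\langle\bar g_k,\hat e_j\rangle-8^{S_j-S_{l(k)}}\zeta_j\big]_+ .$$

Hence the numbers $\beta_j=\sum_{k<N_{j-1}}a_k\beta_{kj}$ satisfy

$$\sum_j\beta_j/n_j\le4\sum_ka_k\Psi_k<\infty. \tag{A.4}$$

Since $\tau_{N_l}<2^{p_0+1}16^{S_l}$, we also have

$$\sum_{k<N_{j-1}}a_k8^{S_j-S_{l(k)}}\le2^{p_0+1}8^{S_j}\sum_{l<j}2^{S_l}\le2^{p_0+1}16^{S_j}.$$

Therefore, for every $m<N_{j-1}$,

$$\langle\hat e_j-e_m,\hat e_j\rangle\le r\|\hat e_j-\hat e_{j-1}\|+r\|M_{N_{j-1}}-M_m\|+\beta_j+2^{p_0+1}16^{S_j}\zeta_j .$$

By (A.3), (A.4) and $\sum1/n_j=\infty$, we have $\beta_j+\|\hat e_j-\hat e_{j-1}\|^2\to0$ along a subsequence. Lemma C.1 now shows that $e_k$ converges. Since $F(\hat e_j)\to0$, the limit of $f_k$ is a risk minimizer.

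*Step 4: the limit.* Suppose that $\ell(y,\cdot)$ is affine on $[t-v,t+v]$, where $v>0$, with slope $\gamma$. Take any $s$ and any $q\in\partial D_{y,t,\gamma}(s)$. Apply Lemma 2 with $v_j=-v\operatorname{sign}q$ and a sequence satisfying (A.2) for a large enough radius. The bracket in (3) tends to $|q|v$, so $q=0$. Thus $\ell(y,\cdot)$ is affine on $\mathbb R$ and, being nonnegative, constant.

So each $\ell(y,\cdot)$ is constant or strictly convex. By Lemma C.2, the set of minimizers is $f^*+\mathcal N$, where $\mathcal N$ is the closed subspace of those $x$ such that $\langle x,\phi\rangle=0$ for $\mu$-almost every $(\phi,y)$ with nonconstant loss. By separability, all increments of (1) are almost surely orthogonal to $\mathcal N$. Hence so is the limit, which is therefore the minimizer of least norm. ∎

**Proof of Theorem 2 (II).** Take $Y=\{0,1,2,\dots\}$, $\ell(0,t)=(1-t)^2$ and, for $m\ge1$,

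$$\ell(m,t)=c_m\big(t_+^2+2^{-6\cdot2^m}t_-^2\big),\qquad c_m=\min\{1,\varepsilon_{6\cdot2^m}\}.$$

Assumption (A1) holds, and the label $0$ contributes nothing to $\omega_n$. For a label $m\ge1$ and every centre $t$,

$$c_m2^{-6\cdot2^m}s^2\le D(s)\le c_ms^2 .$$

So this label contributes nothing if $n\ge6\cdot2^m$, and at most $c_mr^2\le\varepsilon_nr^2$ otherwise.

For $n=2^m$, the choice $y=m$, $t=\gamma=0$, $\sigma=1$ is a $2$-tame $n$-wall of height $b_m=c_m/n^2$, because $n^2\le4^n$. Condensation gives $\sum4^{-m}\log^+(1/b_m)<\infty$, and Lemma C.5 applies. ∎

**Proof of Theorem 3.** The implication (iii)⇒(i) and the identification of the limit follow from Theorem 2. Note that $\rho$ is not affine, by (A1).

(ii)⇒(iii). Here $\rho$ is strictly convex and $\rho'$ is locally absolutely continuous. For the function $|t|^\alpha$ with $\alpha>1$, homogeneity and compactness show that the remainder at centre $t$ satisfies

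$$D(s)\asymp s^2(|t|+|s|)^{\alpha-2}.$$

The right side is even in $s$. Now let $t$ range over a compact set and let $|s|\le s_0$, with $s_0$ small. On $[t-|s|,t+|s|]$, $\rho''$ is uniformly comparable either to a constant or to $|\cdot-t_0|^{\alpha-2}$ for one $t_0\in Z$. Hence the remainders of $\rho$ satisfy $D(s)\le CD(-s)$. For $s_0\le|s|\le r$, the same bound follows from compactness and strict convexity. Thus $\omega_n(r)=0$ once $2^n\ge C$.

(i)⇒(ii). If (ii) fails, then $\rho$ has a kink or a point with unequal orders. Indeed, if $\rho$ is differentiable and has a flat component, then some flat component adjoins a curved one. Centre $D$ at such a point, taking the left derivative as subgradient at a kink. For a suitable choice of sign and some $1\le\alpha<\beta<\infty$,

$$D(\pm s)\asymp s^\alpha,\qquad D(\mp s)=O(s^\beta)\qquad(s\downarrow0).$$

Take $\sigma=\pm2^{-5n/(\beta-\alpha)}$. For large $n$,

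$$D(-\sigma)/D(\sigma/n)\le Cn^\alpha2^{-5n}\le16^{-n}.$$

These $n$-walls are $K$-tame for a fixed $K$, and their heights satisfy $\log^+(1/b)=O(n)$. So Lemma C.5 applies.

The centre is fixed and $\sigma\to0$. Hence the features built in Lemma C.3 can accumulate only at $\phi(t,0)$, $\phi(t_1,0)$ and $\phi(t_2,0)$, and their closure is countable and compact. ∎

## Appendix B: Proofs of Lemmas 1–2

**Proof of Lemma 1.** Put $\hat g_k=g(y_k,\langle f_k,\phi_k\rangle)\phi_k$. Then $\|\hat g_k\|^2\le C(1+V_k)$ and

$$V_{k+1}=V_k-2a_k\langle\hat g_k,e_k\rangle+a_k^2\|\hat g_k\|^2 .$$

Conditioning gives (2). Squaring first, and using $V_k\Psi_k\ge0$, gives

$$\mathbb EV_{k+1}^2\le\mathbb EV_k^2+Ca_k^2(1+\mathbb EV_k^2).$$

Hence $\sup\mathbb EV_k^2<\infty$, and summing the expectations in (2) gives $\sum a_k\mathbb E\Psi_k<\infty$. The Robbins–Siegmund theorem [19], applied to (2), shows that $V_k$ converges. The martingale $M_n=\sum_{k<n}a_k(\bar g_k-\hat g_k)$ is bounded in $L^2$, so it converges almost surely.

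For each $x$ and $i\ge kh$, we have $F_{\mu_{i|k}}(x)=\mathbb E[F_i(x)\mid\mathscr F_{kh-1}]\ge0$ almost surely. By continuity and separability, this inequality holds for all $x$ simultaneously.

Let $s_k$ be the sum of the gains in block $k$. For $i$ in that block, $\mathbb E\|e_i-e_{kh}\|^2\le Cs_k^2$. Also,

$$|F_i(x)-F_i(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\| .$$

Since $e_{kh}$ is $\mathscr F_{kh-1}$-measurable, it follows that

$$\mathbb EB_k(e_{kh})=\sum_{i=kh}^{(k+1)h-1}a_i\mathbb EF_i(e_{kh})\le\sum_{i=kh}^{(k+1)h-1}a_i\mathbb E\Psi_i+Cs_k^2 .$$

The right side is summable in $k$. ∎

**Proof of Lemma 2.** The case $q=0$ is trivial. Reflecting the variable $t$ does not change $\omega_n$, so assume $q>0$. Then $s\ge0$, because $0\in\partial D(0)$.

Put $q_0=q$ and $q_j=8^{-n_j}q_{j-1}$. Choose $s=s_0\ge s_1\ge\dots\ge0$ with $q_j\in\partial D(s_j)$. It suffices to bound the $j$th term of (3) by $4q(s_{j-1}-s_j)$, since these bounds telescope.

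We may assume $v_j<0$. Write $n=n_j$, $c=-v_j/2$ and $\sigma=s_j+c\le r$. Pick $q'\in\partial D(-c)$, so that $q'\le0$. There are three cases.

*Case 1: $s_{j-1}-s_j>\sigma/(2n)$.* Then $-qv_j\le2q\sigma\le4nq(s_{j-1}-s_j)$, as required.

*Case 2: $|q'|\ge q_j$.* Then $D(v_j)\ge D(-c)+|q'|c\ge q_jc$. Hence $-q_jv_j\le2D(v_j)$, and the term vanishes.

*Case 3: neither holds.* Let $\tilde D=D_{y,\,t+s_j,\,\gamma+q_j}$. Since $q'-q_j\in\partial\tilde D(-\sigma)$, we have $\tilde D(-\sigma)\le2q_j\sigma$. Since $q_{j-1}-q_j\in\partial\tilde D(s_{j-1}-s_j)$ and $n\ge2$,

$$\tilde D(\sigma/n)\ge(8^n-1)q_j\frac{\sigma}{2n}\ge3\cdot2^nq_j\sigma .$$

Therefore $\omega_n(r)\ge2^nq_j\sigma\ge-q_jv_j$, and the term vanishes. ∎

## Appendix C: Key Lemmas

**Lemma C.1.** Suppose that $\|e_k\|$ converges and that, for some infinite set $\mathcal S$ of indices,

$$\limsup_{m\to\infty}\ \limsup_{n\in\mathcal S,\ n\to\infty}\langle e_n-e_m,e_n\rangle\le0 .$$

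Then $e_k$ converges in norm.

*Proof.* We have $\|e_n-e_m\|^2=\|e_m\|^2-\|e_n\|^2+2\langle e_n-e_m,e_n\rangle$. Hence $\limsup_{n\in\mathcal S}\|e_n-e_m\|\to0$ as $m\to\infty$. By the triangle inequality, $(e_m)$ is Cauchy. ∎

**Lemma C.2.** If $F_\nu\ge0$, there is a measurable selection $\gamma^*(\xi)\in\partial\ell(y,\langle f^*,\phi\rangle)$ with $\int\gamma^*\phi\,d\nu=0$. Consequently,

$$F_\nu(x)=\int D_\xi(\langle x,\phi\rangle)\,d\nu,\qquad\text{where }D_\xi=D_{y,\langle f^*,\phi\rangle,\gamma^*(\xi)}.$$

*Proof.* The selections form a bounded closed convex subset of $L^2(\nu)$. Its image under $\gamma\mapsto\int\gamma\phi\,d\nu$ is convex and weakly compact. By dominated convergence, the support function of this image is the directional derivative of $F_\nu$ at $0$, which is nonnegative. So the image contains $0$. ∎

For the counterexamples, fix $r>0$, $\eta\in(0,1)$ and an orthonormal basis $u_0,u_1,\dots$ of $H$. Put

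$$f^*=\eta u_0-u_1,\qquad\text{so that }\|e_0-u_1\|=\eta .$$

An *$n$-wall of height $b>0$* consists of a function $D=D_{y,t,\gamma}$ and a number $\sigma$, with $|t|,|\sigma|\le r$, such that

$$D(\sigma/n)=b,\qquad D(-\sigma)\le16^{-n}b .$$

It is *$K$-tame*, where $K\ge1$, if $D(x\sigma/n)\le Kx^Kb$ for $1\le x\le n$.

The next lemma turns a wall into data for which $f^*$ is optimal.

**Lemma C.3.** There are constants $\kappa$ and $C_0$, depending only on $\ell$, $r$ and $\eta$, with the following property. For every $n$-wall and every unit vector $w\perp u_0$, there is a measure $\nu$ with at most three atoms and features bounded by $\kappa$ such that

$$F_\nu(x)\ge\max\{0,\ n\langle x,w\rangle-2\}\qquad(x\in H), \tag{C.1}$$

$$F_\nu(z)\le b^{-1}D(\sigma\langle z,w\rangle)+16^{-n}\langle z,w\rangle^2\qquad(z\perp u_0,\ \|z\|\le1). \tag{C.2}$$

Moreover, both $|\nu|$ and $n$ are at most $A:=C_016^n/b^2$.

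*Proof.* We first find two auxiliary points of $\psi=\ell(\bar y,\cdot)$. By (A1) and reflection, we may assume that its right derivative $\psi'_+(0)$ is negative.

Choose $t_1<0$ at which $\psi$ has a second-order expansion, which is the case almost everywhere. Put $\gamma_1=\psi'(t_1)<0$.

The convex conjugate $\psi^*$ is finite on $(\psi'_+(0),0)$, because $\psi\ge0$. Choose $\gamma_2$ in this interval at which $\psi^*$ has a second-order expansion, and put $t_2=(\psi^*)'(\gamma_2)$. Then $\gamma_2\in\partial\psi(t_2)$ and $t_2>0$.

Thus $t_1\gamma_1>0>t_2\gamma_2$. Write $D_i=D_{\bar y,t_i,\gamma_i}$. The two expansions and the Fenchel–Young inequality give, for some $\alpha_0>0$,

$$D_1(s)\le Cs^2\quad(|s|\le1),\qquad D_2(s)\ge\alpha s-C\alpha^2\quad(s\in\mathbb R,\ |\alpha|\le\alpha_0).$$

For $v\perp u_0$, define

$$\phi(t,v)=v+\eta^{-1}(t+\langle u_1,v\rangle)u_0 .$$

This map is linear in $(t,v)$, and $\langle f^*,\phi(t,v)\rangle=t$. For large $Q$, let $\nu'$ have the following atoms:

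- mass $1$ at $(\phi(t,\sigma w),y)$;
- mass $Q$ at $(\phi(t_1,v),\bar y)$, where $v=-\gamma\sigma w/(Q\gamma_1)$;
- mass $Q'=(t\gamma+Qt_1\gamma_1)/|t_2\gamma_2|$ at $(\phi(t_2,0),\bar y)$.

The quantities $t,\sigma,\gamma,b$ are bounded in terms of $L$ and $r$. So, for $Q$ above a fixed threshold, $Q'\asymp Q$ and $\|v\|\le1$. By linearity,

$$\gamma\phi(t,\sigma w)+Q\gamma_1\phi(t_1,v)+Q'\gamma_2\phi(t_2,0)=0 .$$

The linear terms in the excess risk therefore cancel. With $x_0=\langle x,u_0\rangle/\eta$ and $\beta=t+\sigma\langle u_1,w\rangle$, we obtain

$$F_{\nu'}(x)=D(\sigma\langle x,w\rangle+\beta x_0)+QD_1(\langle x,\phi(t_1,v)\rangle)+Q'D_2(t_2x_0)\ge0 .$$

For $z\perp u_0$ with $\|z\|\le1$, this gives

$$F_{\nu'}(z)\le D(\sigma\langle z,w\rangle)+C\langle z,w\rangle^2/Q .$$

For the lower bound, let $q=nb/\sigma$. This is a secant slope of $D$, so it is bounded in terms of $L$ and $r$. Convexity and $D\ge0$ give $D(s)\ge qs-b$ for all $s$. Use the bound for $D_2$ with $\alpha=-q\beta/(Q't_2)$, which is admissible for large $Q$. The terms in $x_0$ cancel, leaving

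$$F_{\nu'}(x)\ge nb\langle x,w\rangle-b-C/Q .$$

Take $Q=C_116^n/b$ with $C_1$ large, and put $\nu=\nu'/b$. Then (C.1), (C.2) and the mass bound hold. Since $b$ is bounded, enlarging $C_0$ ensures $A\ge n$. ∎

The next lemma shows that the algorithm follows any path of small cost.

**Lemma C.4.** Let $(\nu_\tau)_{\tau\ge0}$ be a piecewise constant family of measures with uniformly bounded masses and features, and with $F_{\nu_\tau}\ge0$. Let $z$ be a Lipschitz path in the unit ball that starts at $u_1$ and visits $u_2,u_3,\dots$ in turn. Suppose that, for some measurable $c\ge0$ and almost every $\tau$,

$$F_{\nu_\tau}(x)\ge-\langle\dot z(\tau),x\rangle-c(\tau)\qquad(x\in H). \tag{C.3}$$

Put

$$J=\int_0^\infty\big(F_{\nu_\tau}(z)+c+|\langle z,\dot z\rangle|\big)\,d\tau .$$

Let the $\xi_k$ be independent, with laws $a_k^{-1}\int_{\epsilon\tau_k}^{\epsilon\tau_{k+1}}\nu_\tau\,d\tau$ completed to probability measures by an atom at $(0,\bar y)$. For small $\epsilon>0$, (A3) holds and

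$$\mathbb P\{f_k\text{ converges in norm}\}\le32(\eta^2+J).$$

*Proof.* Assume $J<\infty$. The added atom has zero excess risk, so (A3) holds. Put

$$z_k=z(\epsilon\tau_k),\qquad\Delta_k=z_{k+1}-z_k,\qquad W_k=\|e_k-z_k\|^2 .$$

Let $J_k$ be the part of $J$ over $[\epsilon\tau_k,\epsilon\tau_{k+1}]$. All constants below are independent of $\epsilon$.

Since $\mathbb P\{\phi_k\ne0\}\le C\epsilon$ and $\|\Delta_k\|\le C\epsilon a_k$,

$$\mathbb E[W_{k+1}\mid\mathscr F_{k-1}]\le W_k-2\langle a_k\bar g_k+\Delta_k,e_k-z_k\rangle+C\epsilon a_k^2(1+W_k).$$

By convexity, $\langle\bar g_k,e_k-z_k\rangle\ge F_k(e_k)-F_k(z_k)$. Applying (C.3) at $x=e_k$, we get

$$\langle a_k\bar g_k+\Delta_k,e_k-z_k\rangle\ge-\int_{\epsilon\tau_k}^{\epsilon\tau_{k+1}}\big(F_{\nu_\tau}(z_k)+c+\langle\dot z,z_k\rangle\big)\,d\tau\ge-J_k-C\epsilon^2a_k^2 .$$

The last step uses that $z$ is Lipschitz and that the $F_{\nu_\tau}$ are uniformly Lipschitz on the unit ball. Thus

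$$\mathbb E[W_{k+1}\mid\mathscr F_{k-1}]\le(1+C\epsilon a_k^2)W_k+C\epsilon a_k^2+2J_k .$$

With $\Pi_k=\prod_{i\ge k}(1+C\epsilon a_i^2)$, the process

$$\Pi_kW_k+\Pi_0\sum_{i\ge k}(C\epsilon a_i^2+2J_i)$$

is a nonnegative supermartingale that dominates $W_k$. Its initial value tends to $\eta^2+2J$ as $\epsilon\to0$. For small $\epsilon$, the maximal inequality gives

$$\mathbb P\{\sup_kW_k\ge1/16\}\le32(\eta^2+J).$$

Outside this event, $\|e_k-z_k\|<1/4$ for all $k$. Since $a_k\to0$, the points $z_k$ come within $o(1)$ of $u_j$ as $j\to\infty$. Since $\|u_j-u_{j+1}\|=\sqrt2$, the sequence $(e_k)$ is not Cauchy. ∎

**The path.** Let $n_1,n_2,\dots$ be positive integers with $n_j\le n_{j+1}\le2n_j$. Divide the quarter circle from $u_j$ to $u_{j+1}$ into $n_j$ equal arcs. Their chords are the *segments of level $j$*. Number all segments consecutively by $i=1,2,\dots$.

Segment $i$, of level $j$, has length $d_i\le2/n_j$. It is crossed in the direction $-w_i$, where

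$$w_i=\sin\theta_i\,u_j-\cos\theta_i\,u_{j+1}$$

and $\theta_i\in(0,\pi/2)$ is the angle of its midpoint. Given an $n_j$-wall for each level, let $\nu_i$ be the measure of Lemma C.3 with $w=w_i$. We record three estimates for a point $z$ on segment $l$.

*The case $l=i$.* The midpoint is orthogonal to $w_i$, so $|\langle z,w_i\rangle|\le1/n_j$. Together with (C.2), this gives

$$F_{\nu_i}(z)\le2,\qquad\int_{\text{segment }i}|\langle z,\dot z\rangle|\,d\tau\le2/n_j^2. \tag{C.4}$$

*The case $l\le i$.* If segment $l$ has level at most $j-2$, then $\langle z,w_i\rangle=0$. Otherwise $z$ is within $4(i-l+1)/n_j$ of the midpoint of segment $i$. So for a $K$-tame wall,

$$F_{\nu_i}(z)\le K\big(4(i-l+1)\big)^K+1. \tag{C.5}$$

*The case $l>i$.* Checking the vertices of the segment shows that $-1\le\langle z,w_i\rangle\le0$. The inner product vanishes from level $j+2$ on. Hence

$$F_{\nu_i}(z)\le2\cdot16^{-n_j},\qquad\text{and }F_{\nu_i}(z)=0\text{ if }l-i\ge3n_j. \tag{C.6}$$

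**Lemma C.5.** Fix $r$ and $K$. Suppose that for all large $m$ there is a $K$-tame $2^m$-wall of height $b_m$, and that $\sum4^{-m}\log^+(1/b_m)<\infty$. Then for every $\delta>0$ there is an i.i.d. stream satisfying (A3) for which $f_k$ converges in norm with probability at most $\delta$.

*Proof.* Put $\lambda_m=\log^+(1/b_m)$. Form $(n_j)$ by listing the numbers $2^m$, $m\ge m_0$, in increasing order, repeating each $16+\lceil2^{1-m}\lambda_{m+1}\rceil$ times. Then

$$\sum_j\frac1{n_j}\le\sum_{m\ge m_0}\big(17\cdot2^{-m}+2\cdot4^{-m}\lambda_{m+1}\big),$$

which tends to zero as $m_0\to\infty$.

For segment $i$ of level $j$, put $\pi_i=2^{-i}d_i/n_j$, and let $\nu=\sum_i\pi_i\nu_i$. We check that $\nu$ is finite. Let $n=2^m$ with $m>m_0$. The levels with $n_j=n$ are preceded by at least $8n+2\lambda_m$ segments. By the mass bound of Lemma C.3, their total contribution to $|\nu|$ is at most

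$$C\,2^{-8n-2\lambda_m}\,16^n\,4^{\lambda_m}=C\,16^{-n},$$

which is summable over $m$.

Take $\nu_\tau\equiv\nu$, and cross segment $i$ at constant speed in time $2^i$. On this segment $-\dot z=\pi_in_jw_i$. Since $F_\nu\ge\pi_iF_{\nu_i}$, inequality (C.1) gives (C.3) with $c=2\pi_i$. The terms $c$ and $|\langle z,\dot z\rangle|$ together contribute at most $6/n_j^2$ to $J$ on the segment.

By (C.5) and (C.6), the contribution of $\nu_i$ along the whole path is

$$\pi_i\int_0^\infty F_{\nu_i}(z)\,d\tau\le\frac{d_i}{n_j}\Big(\sum_{p\ge0}2^{-p}\big(K(4p+4)^K+1\big)+8^{n_j}\cdot2\cdot16^{-n_j}\Big)\le\frac{C_K}{n_j^2},$$

where $C_K$ depends only on $K$. Level $j$ has $n_j$ segments, so

$$J\le(C_K+6)\sum_j1/n_j .$$

Choose $m_0$ and $\eta$ so that $32(\eta^2+J)\le\delta$, and apply Lemma C.4. Every $\xi_k$ has the law $\epsilon\nu$ completed by an atom at $(0,\bar y)$, so the stream is i.i.d. ∎

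## References

[1] Y. Ying and M. Pontil, "Online gradient descent learning algorithms," *Found. Comput. Math.*, vol. 8, pp. 561–596, 2008.

[2] Z.-C. Guo and L. Shi, "Fast and strong convergence of online learning algorithms," arXiv:1710.03600.

[3] Z.-C. Guo, A. Christmann, and L. Shi, "Optimality of robust online learning," arXiv:2304.10060.

[4] Y. Ying and D.-X. Zhou, "Unregularized online learning algorithms with general loss functions," arXiv:1503.00623.

[5] Y. Lei, L. Shi, and Z.-C. Guo, "Convergence of unregularized online learning algorithms," *J. Mach. Learn. Res.*, vol. 18, no. 171, pp. 1–33, 2018.

[6] C. Geiersbach and G. Pflug, "Projected stochastic gradients for convex constrained problems in Hilbert spaces," arXiv:1807.09132.

[7] P. Tarrès and Y. Yao, "Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence," arXiv:1103.5538.

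[8] R. Maulen-Soto, J. Fadili, and H. Attouch, "Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces," arXiv:2403.06708.

[9] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *J. Funct. Anal.*, vol. 28, pp. 369–376, 1978.

[10] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *J. Funct. Anal.*, vol. 18, pp. 15–26, 1975.

[11] H. Okochi, "A note on asymptotic strong convergence of nonlinear contraction semigroups," *Proc. Japan Acad. Ser. A*, vol. 56, 1980.

[12] X. Zhang, T. Li, and X. Fu, "Decentralized online regularized learning over random time-varying graphs," arXiv:2206.03861.

[13] X. Zhang, T. Li, Y. Chen, and Q. Long, "Decentralized online learning for random inverse problems over graphs," arXiv:2303.11789.

[14] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, vol. 15, pp. 880–882, 1987.

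[15] V. N. Temlyakov, "Weak greedy algorithms," *Adv. Comput. Math.*, vol. 12, pp. 213–227, 2000.

[16] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. 30th Int. Conf. Machine Learning*, 2013.

[17] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, pp. 35–61, 2004.

[18] H. Brezis and I. Ekeland, "Un principe variationnel associé à certaines équations paraboliques," *C. R. Acad. Sci. Paris Sér. A*, vol. 282, 1976.

[19] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic Press, 1971, pp. 233–257.
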